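# Gradient Signs with TD Magnitudes: When They Converge and How They Reach the Speed of TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning is fast but can diverge, while gradient descent (GD) on the Bellman error is safe but slow. Schnell, Guastoni and Thuerey (2025) proposed taking the sign of each update component from GD and its magnitude from TD. They proved that this rule, GDS-TDM, converges on generic two-dimensional problems when the learning rate is small enough. We extend their theorem to every dimension, with a necessary and sufficient condition for convergence and an explicit rate. For random features, the progress per unit of a small learning rate has a lower bound independent of the Hessian. This alone does not save iterations: on a six-state cycle, the rule is no faster than GD, up to a constant. We then show that random mixing of the coordinates gives an actual speed-up on on-policy problems. For horizon $h$, a fixed wide layer reduces the iteration count from GD's $h^2$ to $h^{3/2}$. With a layer redrawn at every step, at linear cost, the rule matches TD up to an absolute constant on each such problem, and it still converges off-policy at a smaller learning rate.

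## 1 Introduction

Value prediction in reinforcement learning is mostly carried out by TD learning (Sutton, 1988). Its update is not a gradient, and off-policy training can make it diverge. GD on the squared Bellman error removes this danger (Baird, 1995), but squares the condition number of the Bellman equation. A reward that TD propagates in $h$ iterations may then take GD $h^2$.

Schnell et al. (2025) combined the two methods coordinate by coordinate. Their main theorem on the resulting rule, GDS-TDM, follows trajectories through a partition of the plane into cones. It leaves open whether the rule converges with more than two parameters. Since its learning rate threshold is not quantified, it also leaves open whether the rule needs fewer iterations than GD. Their 100-parameter experiment showed no substantial speed-up.

We answer both questions:

- We characterize convergence in every dimension (Theorem 1) and obtain a first-order rate independent of the Hessian (Theorem 2).
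- We show that such a rate need not give a speed-up at any learning rate up to $2/5$ (Theorem 3).
- We prove a polynomial speed-up for the unmodified rule on wide random features (Theorem 4), and the full speed of TD when the mixing is redrawn at every step (Theorem 5).

## 2 Background

**Iteration Schemes** Like Schnell et al., we study full-batch linear updates with a common solution at $0$. Throughout, $D\in\mathbb R^{d\times d}$ is symmetric positive-definite with condition number $\kappa$, and $R\in\mathbb R^{d\times d}$ is invertible with smallest singular value $\sigma$. The loss is $L(x)=\frac12\langle x,Dx\rangle$. GD moves against $g=Dx$, and TD moves against $r=Rx$. Norms are Euclidean or spectral. The convergence rate of a deterministic scheme is

$$c=\limsup_{t\to\infty}\ \sup_{x_0\ne0}\big(\|x_t\|/\|x_0\|\big)^{1/t}.$$

At its best learning rate, GD has $c=(\kappa-1)/(\kappa+1)$.

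**The Two-Dimensional Guarantee** GDS-TDM is the iteration $x_{t+1}=x_t-\eta\,\mathrm{sign}(Dx_t)\odot|Rx_t|$, with componentwise operations and $\mathrm{sign}(0)=0$. Theorem 3 of Schnell et al. assumes $d=2$ and several non-degeneracy conditions. It gives convergence for all sufficiently small $\eta$, with separate rates for trajectories that settle in one cone and those that zigzag between two.

**Mixing Layers** The rule depends on the choice of coordinates. Let $W\in\mathbb R^{n\times d}$ have rows $w_i$, and parametrize $x=W^Tz$. Running GDS-TDM on $z$ gives

$$x_{t+1}=x_t-\eta\,u_W(Dx_t,Rx_t),\qquad u_W(g,r)=\sum_{i=1}^n\mathrm{sign}\langle w_i,g\rangle\,|\langle w_i,r\rangle|\,w_i. \tag{1}$$

The original setting is $W=I$. Any other fixed $W$ changes only the features, from $\Phi$ to $\Phi W^T$. A *Gaussian layer* has independent $N(0,1/n)$ entries.

**On-Policy Problems** For a transition matrix $P$, discount $\gamma_0\le1$ and positive state weights $M=\mathrm{diag}(\mu)$, TD has $R=\Phi^TMA\Phi$ with $A=I-\gamma_0P$. We call $(D,R)$ *on-policy with parameter* $\gamma\le1$ if

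$$\|I-R\|\le\gamma\qquad\text{and}\qquad D=R^TR. \tag{2}$$

The first condition holds with $\gamma=1$ for all on-policy weights ($\mu^TP\le\mu^T$) and all features scaled so that $\Phi^TM\Phi\preceq I$. For orthonormal features, $\Phi^TM\Phi=I$, it holds with $\gamma=\gamma_0$ (Appendix A.4).

The second condition says that the signs come from the loss $\frac12\|Rx\|^2$ of Sutton et al. (2008). For orthonormal features, this is the projected Bellman error. It is the Bellman error itself if their span is also invariant under $P$, as in the tabular case.

## 3 The Convergence of GDS-TDM in Arbitrary Dimension

### 3.1 An Exact Criterion

A coordinate makes progress only if both its GD and its TD component are nonzero. We measure this by the *overlap*

$$\alpha=\min_{x\neq0}\frac{\sum_i|\langle w_i,Dx\rangle\langle w_i,Rx\rangle|}{\|Dx\|\,\|Rx\|}.$$

**Theorem 1:** For any $D,R,W$, the following are equivalent:

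- i.) For some $\eta>0$, iteration (1) converges to $0$ from every starting point.
- ii.) Every matrix whose $i$-th row is the $i$-th row of either $WD$ or $WR$, for each $i$, has rank $d$.
- iii.) $\alpha>0$.

In that case, put $\eta_{\max}=2\alpha\,\sigma_{\min}(DR^{-1})/(\|D\|\,\|W\|^4)$. For $0<\eta<\eta_{\max}$,

$$L(x_{t+1})\le\Big(1-2\eta\alpha\sigma\big(1-\eta/\eta_{\max}\big)\Big)L(x_t), \tag{3}$$

and hence $c\le1-\eta\alpha\sigma(1-\eta/\eta_{\max})$.

**Corollary 1:** Tabular GDS-TDM ($W=I$, $R=MA$, $D=A^TMA$) satisfies these conditions for all positive state weights, whenever $\gamma_0P$ has spectral radius below $1$.

One assumption of Schnell et al. is that $Rx$ has no zero component when $x\neq0$ and $Dx$ has one. This implies ii), so their other non-degeneracy assumptions are not needed for convergence. Bound (3) holds from the first step, whichever cones the trajectory visits.

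### 3.2 Rates Independent of the Conditioning

The overlap could in principle hide a dependence on $\kappa$. With random features it does not, even when no parameters are added.

**Theorem 2:** Let $W$ be a Gaussian layer with $n\ge d$.

- i.) For each $\delta\in(0,1)$ there is $\alpha_0(n,\delta)>0$ such that, for every pair $(D,R)$, we have $\alpha\ge\alpha_0$ with probability at least $1-\delta$. In particular, $\alpha>0$ almost surely.
- ii.) For each $\nu>0$ there is $\alpha_1(\nu)>0$ such that, for every $d$, every $n\ge(1+\nu)d$ and every pair $(D,R)$, we have $\alpha\ge\alpha_1$ and $\|W\|\le3$ with probability at least $1-2e^{-n/2}$.

In case ii), we obtain $c\le1-\alpha_1\sigma\eta+O(\eta^2)$. The linear term involves neither $D$ nor the dimension, and TD itself may be divergent. For GD, the corresponding term is $\lambda_{\min}(D)\eta$. If $D=R^TR$, the choice $\eta=\eta_{\max}/2$ also gives $c\le1-\alpha_1^2/(162\kappa)$, so the rule is at most a constant factor slower than GD.

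### 3.3 Closed-Form Orbits on a Cycle

A good linear term helps only if it persists up to large learning rates. This can fail on a very simple task.

**Theorem 3:** Let $P$ be the cyclic shift on $d$ states, with $d$ divisible by $6$. Let $\frac12\le\gamma<1$, $R=I-\gamma P$, $D=R^TR$ and $W=I$. For every $0<\eta\le2/5$,

$$c\ge1-4(1-\gamma)^2.$$

If in addition $\eta^2\ge2(1-\gamma)$, then $c>1$.

On this task TD achieves $c=\gamma$, and GD achieves $c=1-(1-\gamma)^2/(1+\gamma^2)$. As $\eta\to0$, GDS-TDM has the same linear term as TD. Once $\eta>1-\gamma$, however, the signs can alternate so that consecutive steps nearly cancel. For still larger $\eta$, a pattern of period three travels around the cycle and grows.

## 4 Reaching the Speed of TD by Random Mixing

These patterns rely on the alignment of coordinates with states. To see what mixing does, put

$$\tau=\frac{\|g\|}{\|r\|},\qquad\rho=\frac{\langle g,r\rangle}{\|g\|\|r\|},\qquad a=\frac2\pi\sqrt{1-\rho^2},\qquad b=\frac2\pi\arcsin\rho.$$

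For a Gaussian layer of any width, a formula known from phase retrieval gives

$$\bar u(g,r):=\mathbb E\,u_W(g,r)=\frac a\tau\,g+b\,r. \tag{4}$$

On average, the rule therefore takes a GD step and a TD step. On-policy problems satisfy $\rho\ge\tau/2$. When $\tau$ is small, a long GD step is available, and when $\tau$ is large, so is the TD step. Balancing the two cases yields the geometric mean of GD's speed $\sigma^2$ and TD's speed $1-\gamma$. From here on, $C$ denotes a positive absolute constant that may change between occurrences.

**Theorem 4:** Let $\gamma<1$, $\delta\in(0,1)$ and $0<\eta\le1/13$.

- i.) Let $W$ be a fixed Gaussian layer with $n\ge\frac C{1-\gamma}\big(d\log\frac{2d}{1-\gamma}+\log\frac1\delta\big)$. With probability at least $1-\delta$, simultaneously for all pairs satisfying (2), all $x_0$ and all $t$,
$$\|x_{t+1}\|^2\le\Big(1-\frac\eta\pi\,\sigma\sqrt{1-\gamma}\Big)\|x_t\|^2\le\Big(1-\frac\eta\pi(1-\gamma)^{3/2}\Big)\|x_t\|^2.$$
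- ii.) The exponent $3/2$ is optimal at infinite width. For each $\eta$ and all $\gamma$ close enough to $1$, there is a pair satisfying (2) with $d=3$ for which the iteration using $\bar u$ has $c\ge1-3\eta(1-\gamma)^{3/2}$.

The slow trajectories in ii) keep $\tau$ small forever. Redrawing the layer prevents this. The fluctuation of $u_W$ excites directions of high curvature, which makes $\tau$ at least of order $\eta$ and keeps the TD term active.

**Theorem 5:** Run (1) with a new, independent $d\times d$ Gaussian layer at every step.

- i.) For every pair $(D,R)$, bound (3) holds in conditional expectation, with $\alpha$ replaced by $2/\pi$ and $\|W\|^4$ by $3$, also in the definition of $\eta_{\max}$.

Now assume (2), let $0<\eta\le1/13$, and suppose that at least $\max(10,d/7)$ singular values of $R$ are at least $1/4$. Then for all $x_0$ and $t\ge1$:

- ii.) $\mathbb E\|x_t\|^2\le\big(1-\eta^2(1-\gamma)/C\big)^{t-1}\|x_0\|^2$.
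- iii.) If TD with some learning rate $\beta\in(0,1]$ halves every error in $T$ steps, meaning $\|(I-\beta R)^T\|\le\frac12$ for the $T$-th power, then
$$\mathbb E\|x_t\|^2\le2\Big(1-\frac{\eta^5}{CT}\Big)^{t-1}\|x_0\|^2.$$

**Corollary 2:** The singular value assumption holds if $d\ge70$ and $\operatorname{tr}R\ge d/2$. It can always be enforced by appending $d+10$ coordinates, started at $0$, on which $D$ and $R$ are the identity. With $\eta=1/13$, every problem satisfying (2) then reaches $\mathbb E\|x_t\|^2\le\varepsilon\|x_0\|^2$ within $CT\log(2/\varepsilon)$ steps, for $0<\varepsilon<1$.

Part iii) compares with TD on the given problem and includes undiscounted tasks. The learning rate requires no knowledge of $T$, $\gamma$ or $\kappa$.

The layer never has to be formed. Let $E=\mathrm{span}(g,r)$, draw standard Gaussians $v_1,\dots,v_d$ in $E$ and $\zeta$ in $E^\perp$, and put $s_i=\mathrm{sign}\langle v_i,g\rangle|\langle v_i,r\rangle|$. Orthogonal components of a Gaussian vector are independent, so $u_W$ has the same law as

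$$\frac1d\Big(\sum_is_iv_i+\|s\|\,\zeta\Big). \tag{5}$$

Since $\dim E\le2$, sampling (5) takes $O(d)$ operations.

## 5 Examples

**Delayed Reward Chain** The motivating task of Schnell et al. has transitions $d\to d-1\to\dots\to1\to\text{terminal}$. Here $I-R$ is a nilpotent shift, so (2) holds with $\gamma=1$, and $T=\operatorname{tr}R=d$. Testing with $x=(1,2,\dots,d)$ gives $\kappa\ge d^2/3$. GD therefore needs $\Omega(d^2)$ steps to halve the worst error, while GDS-TDM with redrawn layers needs $O(d)$.

**Discounted Cycle** All our results apply to the cycle of Theorem 3 with $d=72$. With $h=1/(1-\gamma)$, the worst-case numbers of steps per halving of the error are:

| Method | Steps |
|---|---|
| GD, best learning rate | $\Theta(h^2)$ |
| GDS-TDM, tabular, any $\eta\le2/5$ | $\Omega(h^2)$, or divergence |
| GDS-TDM, fixed wide layer, $\eta=1/13$ | $O(h^{3/2})$ |
| GDS-TDM, redrawn layer, $\eta=1/13$ (mean square) | $O(h)$ |
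| TD, best learning rate | $\Theta(h)$ |

## 6 Related Work

The rule is due to Schnell et al. (2025), and their two-dimensional theorem is the only earlier guarantee for it that we know. Baird (1995) combined TD and GD linearly. Schoknecht & Merke (2003) proved that tabular TD is faster than the residual gradient under certain conditions, and Sharifnassab & Sutton (2023) traced the latter's slowness to conditioning. Gradient TD methods obtain off-policy convergence through auxiliary weights (Sutton et al., 2008; 2009). The on-policy inequalities behind (2) are standard (Tsitsiklis & Van Roy, 1997; Bhandari et al., 2018). Sharifnassab & Sutton (2026) show that tabular TD itself combines TD magnitudes with the subgradient signs of a weighted *absolute* Bellman error. Grafting (Agarwal et al., 2020) and cautious optimizers (Liang et al., 2024) are related ways of merging two updates, and the latter also obtain descent from sign agreement.

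Tuned momentum minimizes a quadratic at a rate $1-\Theta(\kappa^{-1/2})$ (Polyak, 1964). Our results concern a rule without momentum or tuning, and do not lower the complexity of solving linear systems.

The map $u_W$ also appears in phase retrieval, where (4) is the population update of alternating minimization (see Chandrasekher et al., 2021). Condition ii) of Theorem 1 resembles the complement property of frames (Balan et al., 2006) and the representative matrices of complementarity theory (Sznajder & Gowda, 1995). Stability results for Gaussian frames bound the overlap over *all* pairs of vectors (Bandeira et al., 2014; Eldar & Mendelson, 2014), which is impossible for $n<2d-1$. Theorem 2 reaches $n=d$ by covering only the pairs $(Dx,Rx)$, uniformly in the conditioning. Its union bound follows the approach of Rudelson & Vershynin (2009).

## 7 Conclusion

GDS-TDM converges in any dimension exactly when a rank condition holds. Whether it is fast depends on the coordinates in which signs are compared. In tabular coordinates it can be as slow as GD, and under fresh random mixing it matches TD.

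The analysis is linear and full-batch. The speed-ups require (2), while the off-policy guarantee uses a smaller, problem-dependent learning rate. Theorem 4 saves iterations but pays for its width in arithmetic, and the constants in Theorem 5 are far too large to predict practical running times. Sampled updates and speed-ups for $D\ne R^TR$ remain open.

## A Mathematical Proofs

A prime denotes a quantity after one step. We use three standard facts.

- **(F1)** A Gaussian layer with $n\ge d$ satisfies $\mathbb P(\|W\|>B)\le e^{-n(B-2)^2/2}$ for $B\ge2$ (Davidson & Szarek, 2001).
- **(F2)** The mean of $n$ i.i.d. variables with absolutely bounded sub-exponential norm deviates from its expectation by more than $s\le1$ with probability at most $2e^{-ns^2/C}$ (Bernstein's inequality; Vershynin, 2018).
- **(F3)** A centered Gaussian vector $\zeta$ satisfies $\mathbb P(\|v+\zeta\|\le s)\le\mathbb P(\|\zeta\|\le s)$ for all $v$ and $s$ (Anderson, 1955).

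### A.1 Theorem 1 and Corollary 1

By homogeneity and compactness, the minimum defining $\alpha$ is attained. Thus $\alpha=0$ exactly when some $x\neq0$ satisfies $(WDx)_i=0$ or $(WRx)_i=0$ for every $i$. This is the failure of ii). Such an $x$ is a fixed point of (1), so i) fails too.

Let $\alpha>0$ and $u=u_W(g,r)$. We have $\langle g,u\rangle\ge\alpha\|g\|\|r\|$, $\|u\|\le\|W\|^2\|r\|$ and $\|g\|\ge\sigma_{\min}(DR^{-1})\|r\|$. Hence

$$L(x')=L(x)-\eta\langle g,u\rangle+\tfrac12\eta^2\langle u,Du\rangle\le L(x)-\eta\alpha\big(1-\eta/\eta_{\max}\big)\|g\|\|r\|. \tag{6}$$

Since $\|g\|\|r\|\ge\sigma\|g\|\|x\|\ge2\sigma L(x)$, we obtain (3) and i). The bound on $c$ follows because $\sqrt L$ is a norm and $\sqrt{1-2s}\le1-s$.

**Corollary 1** Here $g=A^Tr$. Suppose that $g_ir_i=0$ for all $i$ and that the support $S$ of $r$ is nonempty. Then $0=g_S=(A_{SS})^Tr_S$. A principal submatrix of the nonnegative matrix $\gamma_0P$ also has spectral radius below $1$. So $A_{SS}$ is invertible, a contradiction. ∎

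### A.2 Theorem 2

Let $0<\varepsilon\le1/50$, $\ell=\log_2(1/\varepsilon)$ and $B\ge2$. We show that

$$\mathbb P\big(\alpha<\varepsilon^2\text{ and }\|W\|\le B\big)\le(243B)^n\,\varepsilon^{n-d+1}\,\ell. \tag{7}$$

**Balancing the Pair** For $x\ne0$, choose $k\in\mathbb Z$ with $1\le2^{-k}\|g\|/\|r\|<2$. Normalize $(2^{-k}g,r)$ to a unit vector $(p,q)\in\mathbb R^{2d}$, and let $\Gamma$ be the set of all pairs obtained in this way. They satisfy $\|p\|,\|q\|\in[1/\sqrt5,1]$. Define $m(p,q)\in\mathbb R^n$ by $m_i=\min(|\langle w_i,p\rangle|,|\langle w_i,q\rangle|)$. Then

$$\alpha\ge\inf_\Gamma\|m\|^2,$$

and the map $m$ is $\|W\|$-Lipschitz.

**A Net Independent of the Conditioning** Take a singular value decomposition $DR^{-1}=O_1\mathrm{diag}(s_j)O_2^T$ with $s_1\ge\dots\ge s_d$. For $\theta\in[0,\pi/2]^d$, define the linear isometry

$$J_\theta z=\big(O_1(\sin\theta\odot z),\ O_2(\cos\theta\odot z)\big).$$

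It satisfies $\|J_\theta-J_{\tilde\theta}\|\le\|\theta-\tilde\theta\|_\infty$. A pair in $\Gamma$ with index $k$ equals $J_{\theta^k}z$ for a unit vector $z$, where $\theta^k_j=\arctan(2^{-k}s_j)$.

At most $d(2\ell+1)$ integers $k$ satisfy $\varepsilon<2^{-k}s_j<1/\varepsilon$ for some $j$. For every other $k$, the vector $\theta^k$ is within $\varepsilon$, in the maximum norm, of one of the $d+1$ vectors $(\frac\pi2,\dots,\frac\pi2,0,\dots,0)$. Thus $3d\ell$ vectors approximate all $\theta^k$ to within $\varepsilon$.

The unit sphere has an $\varepsilon$-net of size at most $2d(3/\varepsilon)^{d-1}$, by packing balls of radius $\varepsilon/2$ into the shell with radii $1\pm\varepsilon/2$. Consequently, $\Gamma$ has a deterministic $2\varepsilon$-net of size at most

$$6d^2\ell\,(3/\varepsilon)^{d-1}\le9^n\varepsilon^{1-d}\ell,$$

where we used $2d^2\le3^d$. Discard net points farther than $2\varepsilon$ from $\Gamma$. Both components of every remaining point have norm at least $0.4$.

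**Small-Ball Estimate** At a fixed net point, the variables $\sqrt n\,m_i$ are independent. Each is the minimum of two variables with densities at most $\sqrt{2/\pi}/0.4<2$, so it has density at most $4$. The nonnegative part of the ball of radius $s\sqrt n$ has volume at most $(s\sqrt{2\pi e}/2)^n$. Hence $\mathbb P(\|m\|\le s)\le(9s)^n$.

Take $s=3B\varepsilon$ and a union bound. Except with the probability on the right of (7), we have $\|m\|>3B\varepsilon$ on the net. If also $\|W\|\le B$, then $\|m\|\ge B\varepsilon$ on $\Gamma$. This proves (7).

**Final Estimates** For i), choose $B$ so that the bound in (F1) is at most $\delta/2$, and then choose $\varepsilon$ with $(243B)^n\varepsilon\ell\le\delta/2$. For ii), take $B=3$ and choose $\varepsilon$ with $729\,\varepsilon^{\nu/(1+\nu)}\le e^{-1/2}$. Since $\varepsilon\ell\le1$ and $n-d\ge n\nu/(1+\nu)$, both (7) and (F1) give at most $e^{-n/2}$. ∎

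### A.3 Theorem 3

Write $(Px)_i=x_{i-1}$, $\lambda=1-\gamma$ and $s=\eta\gamma$. In terms of $r=Rx$, the iteration is

$$g_i=r_i-\gamma r_{i+1},\qquad u_i=\mathrm{sign}(g_i)|r_i|,\qquad r_i'=r_i-\eta u_i+s\,u_{i-1}.$$

It commutes with cyclic shifts and positive scalings. So if $r'$ is $\omega>0$ times a shift of some $r\neq0$, then $c\ge\omega$.

**Case 1: $\eta\le\lambda$.** A constant positive $r$ gives $\omega=1-\eta\lambda\ge1-\lambda^2$.

Moreover, every $r$ satisfies $\langle g,u\rangle\ge\langle g,r\rangle\ge\lambda\|r\|^2$, so $\|r'\|^2\le(1-2\eta\lambda+4\eta^2)\|r\|^2$. This gives $c=1-\eta\lambda+O(\eta^2)$, as claimed in Section 3.3.

**Case 2: $\lambda<\eta<\sqrt{2\lambda}$.** Put $\omega=\sqrt{1-\eta^2+s^2}$, so that $\omega\ge\omega^2\ge1-2\eta^2\lambda\ge1-4\lambda^2$. Let $r$ have period two, with $r_1=\omega+s$ and $r_2=1-\eta$. Since $2\eta\lambda\le\gamma$, we have $r_1\ge1$. Thus $0<r_2<\gamma r_1$ and $u=(r_1,-r_2)$. Therefore

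$$r_1'=(1-\eta)r_1-sr_2=\omega r_2,\qquad r_2'=(1+\eta)r_2+sr_1=\omega r_1.$$

**Case 3: $\eta^2\ge2\lambda$.** Consider

$$F(\omega)=\omega^3+(1-\eta)s\omega-s^3-(1-\eta)(1+\eta)^2.$$

We have $F(1)=-\eta\lambda(1-\eta)+\eta^3(1-\gamma^3)\in[-\eta\lambda,0)$, because $1-\gamma^3\le3\lambda$ and $\eta+3\eta^2<1$. The derivative of $F$ is at least $3$ on $[1,\infty)$, so $F$ has a root $\omega\in(1,1+\eta\lambda/3]$. Let $r$ have period three, with

$$r_1=\omega^2-s(1+\eta),\qquad r_2=\omega(1+\eta)-s^2,\qquad r_3=(1+\eta)^2-\omega s.$$

Then $r_1>0$, $r_3<2$, and

$$r_2-r_1=\omega(1+\eta-\omega)+s(1+\eta-s)\ge s\ge\eta^2,$$
$$r_3-r_2=\eta\lambda+\eta^2+s^2-(\omega-1)(1+\eta+s)\ge\eta^2.$$

It follows that $g_1,g_2<-\eta^2+2\lambda\le0<g_3$, so $u=(-r_1,-r_2,r_3)$. Substitution gives $r_1'=\omega r_2$, $r_2'=\omega r_3$ and $r_3'=\omega r_1-F(\omega)=\omega r_1$. Hence $c\ge\omega>1$. ∎

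### A.4 The Mean Update

**Condition (2)** Let $v=\Phi x$ and $\|v\|_M^2=\langle v,Mv\rangle$. Jensen's inequality and $\mu^TP\le\mu^T$ give $\|Pv\|_M\le\|v\|_M$. The scaling of the features gives $\|Rx\|\le\|Av\|_M$. Therefore

$$\|x\|^2-\|x-Rx\|^2\ge2\langle v,MAv\rangle-\|Av\|_M^2=\|v\|_M^2-\gamma_0^2\|Pv\|_M^2\ge(1-\gamma_0^2)\|v\|_M^2.$$

This proves both claims about $\|I-R\|$ in Section 2.

**Lemma 1:** Formula (4) holds. Moreover, $\|\bar u\|\le\|r\|$ and $\langle g,\bar u\rangle\ge\frac2\pi\|g\|\|r\|$.

*Proof.* For a standard Gaussian vector $G$, we have $\bar u=\mathbb E[\mathrm{sign}\langle G,g\rangle|\langle G,r\rangle|G]$. This vector lies in the span of $g$ and $r$. Embed that span in $\mathbb C$ with $g/\|g\|=1$ and $r/\|r\|=e^{i\theta}$, where $\theta\in[0,\pi]$. Polar coordinates, with the integral split at $\theta-\pi/2$, give

$$\bar u=\frac{2\|r\|}\pi\int_{-\pi/2}^{\pi/2}|\cos(\phi-\theta)|e^{i\phi}\,d\phi=\frac{2\|r\|}\pi\Big(\sin\theta+\big(\tfrac\pi2-\theta\big)e^{i\theta}\Big).$$

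This is (4). The norm bound follows from $\langle v,\bar u\rangle\le\mathbb E|\langle G,r\rangle\langle G,v\rangle|\le\|r\|\|v\|$. Finally, $\langle g,\bar u\rangle=(a+b\rho)\|g\|\|r\|$, with $a\ge\frac2\pi(1-\rho^2)$ and $b\rho\ge\frac2\pi\rho^2$. ∎

**Lemma 2:** Under (2), every $x\neq0$ satisfies $\rho\ge\tau/2$ and

$$\langle x,\bar u\rangle\ge\frac1\pi\Big(\frac{\|r\|^2}\rho+\rho(1-\gamma^2)\|x\|^2\Big). \tag{8}$$

*Proof.* Since $g=R^Tr$, we have $\|r-g\|\le\|r\|$, which expands to $\rho\ge\tau/2$. Thus $a/\tau\ge\frac1\pi(1/\rho-\rho)$ and $b\ge2\rho/\pi$. Likewise, $\|x-r\|\le\gamma\|x\|$ expands to $2\langle x,r\rangle\ge\|r\|^2+(1-\gamma^2)\|x\|^2$. Insert these bounds and $\langle x,g\rangle=\|r\|^2$ into (4). ∎

**Lemma 3:** Let $0<\varepsilon<1$ and $n\ge C\varepsilon^{-2}(d\log(2d/\varepsilon)+\log(1/\delta))$. With probability at least $1-\delta$, a Gaussian layer satisfies $\|u_W(g,r)-\bar u(g,r)\|\le\varepsilon\|r\|$ for all nonzero $g,r$.

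*Proof.* This is a standard bracketing argument. For unit vectors $g,r,v$, put $f(G)=\mathrm{sign}\langle G,g\rangle|\langle G,r\rangle|\langle G,v\rangle$. With $G_i=\sqrt n\,w_i$, it suffices to show that $\frac1n\sum_if(G_i)\le\mathbb Ef+\varepsilon$ for all such triples.

Take a $\xi$-net of the sphere with at most $(3/\xi)^d$ points. Let $f_0$ correspond to the nearest net triple $(g_0,r_0,v_0)$. The signs of $\langle G,g\rangle$ and $\langle G,g_0\rangle$ can differ only if $|\langle G,g_0\rangle|\le\xi\|G\|$. Hence $|f-f_0|\le e_0$, where

$$e_0(G)=2\xi\|G\|^2+2\,\mathbf 1\{|\langle G,g_0\rangle|\le\xi\|G\|\}\,|\langle G,r_0\rangle\langle G,v_0\rangle|.$$

Splitting according to whether $\|G\|^2\le1/\xi$ shows that the indicator has mean at most $\sqrt\xi+\xi d$. By Cauchy–Schwarz, $\mathbb Ee_0\le2\xi d+2\sqrt{3(\sqrt\xi+\xi d)}$. This is at most $\varepsilon/4$ for $\xi=\varepsilon^4/(Cd)$.

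As $\xi d\le1$, the sub-exponential norm of $f_0+e_0$ is absolutely bounded. By (F2) and a union bound over the $(3/\xi)^{3d}$ net triples, with probability at least $1-\delta$ no empirical mean of $f_0+e_0$ exceeds its expectation by more than $\varepsilon/2$. Then

$$\frac1n\sum_if(G_i)\le\mathbb E(f_0+e_0)+\frac\varepsilon2\le\mathbb Ef+2\mathbb Ee_0+\frac\varepsilon2\le\mathbb Ef+\varepsilon.\qquad∎$$

### A.5 Theorem 4

Put $\lambda=1-\gamma$.

**Part i)** Apply Lemma 3 with $\varepsilon=\sqrt\lambda/\pi$. By (8), $\rho\le1$ and the arithmetic–geometric mean inequality,

$$\langle x,\bar u\rangle\ge\|r\|^2/\pi\qquad\text{and}\qquad\langle x,\bar u\rangle\ge2\varepsilon\|x\|\|r\|.$$

Thus $\langle x,u_W\rangle\ge\frac12\langle x,\bar u\rangle$ and $\|u_W\|^2\le(1+\varepsilon)^2\|r\|^2\le2\pi\langle x,\bar u\rangle$. Since $2\pi\eta\le\frac12$,

$$\|x'\|^2\le\|x\|^2-\eta(1-2\pi\eta)\langle x,\bar u\rangle\le\|x\|^2-\eta\varepsilon\|x\|\|r\|.$$

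The claim follows from $\|r\|\ge\sigma\|x\|$ and $\sigma\ge\lambda$.

**Part ii)** On $\mathbb R\oplus\mathbb C$, let $R$ multiply the first component by $\lambda$ and the second by $z=1-\gamma e^{i\phi}$. Then $(I-R)/\gamma$ is orthogonal. Hence $\|r-g\|=\gamma\|r\|$, which says $2\rho\tau=\tau^2+1-\gamma^2$.

Consider points with $\tau=\sqrt{1-\gamma^2}$, so that $\rho=\tau$. They exist whenever $\lambda<\tau<|z|$. At such a point, one step multiplies the two components by

$$\omega_1=1-\eta\big(a\lambda^2/\tau+b\lambda\big),\qquad\omega_2=1-\eta\big(a|z|^2/\tau+bz\big).$$

Since $a\le1$, $b\le\tau$ and $\sqrt\lambda\le\tau\le\sqrt{2\lambda}$, we have $1>\omega_1\ge1-3\eta\lambda^{3/2}$.

As $\phi$ runs from $0$ to $\pi$, the modulus $|z|$ increases from $\lambda$ to $1+\gamma$. Take $\gamma$ so close to $1$ that $\eta a/\tau>2$. At the angle where $|z|^2=\tau/(\eta a)$, we have $|z|>\tau$ and $|\omega_2|\le2\eta<\omega_1$. At $\phi=\pi$, we have $|\omega_2|>1$. Some intermediate angle therefore gives $|\omega_2|=\omega_1$. For that angle a step preserves $\tau$, so $\|x_t\|=\omega_1^t\|x_0\|$ for all $t$. ∎

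### A.6 Theorem 5 and Corollary 2

**Part i)** The update $u$ is the mean of $d$ independent vectors, each with expectation $\bar u$ and second moment $\mathbb E[\langle G,r\rangle^2\|G\|^2]=(d+2)\|r\|^2$. Thus

$$\mathbb E\|u\|^2=\frac{d+2}d\|r\|^2+\frac{d-1}d\|\bar u\|^2\le3\|r\|^2. \tag{9}$$

Take expectations in the identity in (6), apply Lemma 1 and (9), and conclude as in A.1.

From now on, assume the hypotheses of ii) and iii), and let $x_0\neq0$. By Lemma 2, (9) and $3\eta\le2/\pi$, one step from a fixed $x\ne0$ satisfies

$$\mathbb E\|x'\|^2\le\|x\|^2-\frac\eta\pi(1-\gamma^2)\,\tau\|x\|^2. \tag{10}$$

**Fluctuations Keep the Gradient Large** Fix $x\ne0$. The eigenvectors of $D$ with eigenvalue at least $1/16$ span a space of dimension at least $\max(10,d/7)$. Let $F$ be its intersection with $\mathrm{span}(g,r)^\perp$, and let $\Pi$ be the orthogonal projection onto $F$. Then $k=\dim F\ge\max(8,d/9)$, and $\|g'\|\ge\|\Pi x'\|/16$.

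By (5), $\Pi x'$ has the law of $\Pi x-\frac\eta d\|s\|\zeta$. Here $\zeta$ is a standard Gaussian in $F$, and $\|s\|^2/\|r\|^2$ is an independent $\chi_d^2$ variable. For $j\ge8$,

$$\mathbb E(\chi_j^2)^{-3}=\frac1{(j-2)(j-4)(j-6)}\le(4/j)^3.$$

Applying (F3) conditionally on $s$ gives

$$\mathbb E\|g'\|^{-6}\le\Big(\frac{16d}{\eta\|r\|}\Big)^6\Big(\frac4d\Big)^3\Big(\frac4k\Big)^3\le\Big(\frac{192}{\eta\|r\|}\Big)^6.$$

In particular, $x'\ne0$ almost surely. Also, $\|R\|\le2$ gives $\|r'\|\le(1+2\eta\|W\|^2)\|r\|$, so $\mathbb E\|r'\|^{10}\le C\|r\|^{10}$ by (F1). Since $1/\tau'=\|r'\|/\|g'\|$, Cauchy–Schwarz yields

$$\mathbb E[1/\tau']\le C/\eta,\qquad\mathbb E\big[\|r'\|^2/\tau'^3\big]\le C\eta^{-3}\|r\|^2.$$

Next, $\|\bar u\|\le\|r\|\le2\|x\|$ implies $\|\mathbb Ex'\|\ge\|x\|/2$ and $\|\mathbb Er'\|\ge\|r\|/2$. Hence $\|r\|^2\le4\mathbb E\|r'\|^2$. By Cauchy–Schwarz and (10),

$$\mathbb E\big[\tau'\|x'\|^2\big]\ge\frac{(\mathbb E\|x'\|)^2}{\mathbb E[1/\tau']}\ge\frac\eta C\|x\|^2\ge\frac\eta C\,\mathbb E\|x'\|^2.$$

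Averaging over $x=x_{t-1}$, we find an absolute constant $C_1\ge1$ such that for all $t\ge1$,

$$\mathbb E\big[\tau_t\|x_t\|^2\big]\ge\frac\eta{C_1}\mathbb E\|x_t\|^2,\qquad\mathbb E\big[\tau_t^{-3}\|r_t\|^2\big]\le\frac{C_1}{\eta^3}\mathbb E\|r_t\|^2. \tag{11}$$

**Part ii)** For $t\ge1$, combine (10) with the first bound in (11). For the initial step, (10) gives $\mathbb E\|x_1\|^2\le\|x_0\|^2$.

**A Norm Built from TD** In this step, $^*$ denotes the transpose, so that $T$ is only the halving time. The matrix $K=I-\beta R$ is a convex combination of $I$ and $I-R$, so $\|K\|\le1$. Put

$$Z=\frac1T\sum_{j=0}^{T-1}K^j(K^j)^*,\qquad Y=(I+Z)^{-1}.$$

Then $0\preceq Z\preceq I$ and $\frac12I\preceq Y\preceq I$. Expanding $K$ and telescoping give

$$\beta(RZ+ZR^*)=Z-KZK^*+\beta^2RZR^*\succeq\frac1T\big(I-K^T(K^T)^*\big)\succeq\frac3{4T}I.$$

Moreover, $\|I-R\|\le1$ means $R+R^*\succeq R^*R$. For $y=Yx$ we have $r=R(I+Z)y$. As $\beta\le1$, it follows that

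$$2\langle y,r\rangle\ge\|Ry\|^2+\frac3{4T}\|y\|^2.$$

The term $\|Ry\|^2$ controls the GD part of the update, because $\langle y,g\rangle=\langle Ry,r\rangle$. By (4),

$$\langle y,\bar u\rangle\ge-\frac a\tau\|Ry\|\|r\|+\frac b2\|Ry\|^2+\frac{3b}{8T}\|y\|^2\ge-\frac{a^2}{2b\tau^2}\|r\|^2+\frac{3b}{8T}\|y\|^2.$$

With $a\le2/\pi$, $b\ge\tau/\pi$ and $\|y\|\ge\|x\|/2$, this becomes

$$\langle Yx,\bar u\rangle\ge-\frac2{\pi\tau^3}\|r\|^2+\frac{3\tau}{32\pi T}\|x\|^2. \tag{12}$$

**Part iii)** Put $\varepsilon=\eta^3/(8C_1)$ and $V(x)=\|x\|^2+\varepsilon\langle x,Yx\rangle$. Then $\|x\|^2\le V(x)\le2\|x\|^2$. By (9), one step from $x$ satisfies

$$\mathbb EV(x')\le V(x)-2\eta\langle x,\bar u\rangle-2\eta\varepsilon\langle Yx,\bar u\rangle+6\eta^2\|r\|^2.$$

Insert $\langle x,\bar u\rangle\ge\|r\|^2/\pi$ and (12), average over $x=x_t$, and apply (11). For $t\ge1$, we obtain

$$\mathbb EV(x_{t+1})\le\mathbb EV(x_t)-\eta\Big(\frac2\pi-6\eta-\frac1{2\pi}\Big)\mathbb E\|r_t\|^2-\frac{3\eta^5}{128\pi C_1^2T}\mathbb E\|x_t\|^2.$$

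The bracket is positive because $6/13<3/(2\pi)$. Hence $\mathbb EV(x_{t+1})\le(1-\eta^5/(CT))\,\mathbb EV(x_t)$. Together with $\mathbb EV(x_1)\le2\|x_0\|^2$, this proves iii).

**Corollary 2** Suppose exactly $k$ singular values of $R$ are at least $1/4$. The trace is at most the sum of the singular values, so $\operatorname{tr}R\le2k+(d-k)/4$. Thus $\operatorname{tr}R\ge d/2$ gives $k\ge d/7$, which is at least $10$ for $d\ge70$.

Appending an identity block of size $d+10$ preserves (2) and supplies enough singular values. It at most triples the halving time. Indeed, $\frac12\le\|I-K^T\|\le T\|I-K\|\le2\beta T$, so $(1-\beta)^{3T}\le e^{-3/4}<\frac12$. Part iii), applied to the enlarged problem, gives the stated number of steps. ∎
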